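# How Many Samples to Decide How Much Source Geometry to Trust? A $d/\log d$ Law for Semidefinite Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Acceptance regions for open-set domain generalization can be sized by comparing the second-moment matrices of the source domains. Learning these matrices in nuclear norm takes order $d$ samples in dimension $d$. We ask what can be decided with fewer, for a fixed number of domains with arbitrary distributions on the unit ball. We consider every criterion given by a fixed, bounded, strictly feasible semidefinite program in $d\times d$ matrix variables, with an objective linear in the moments. Our main result is a dichotomy: either the criterion is a linear combination of traces, or its sample complexity at every sufficiently small fixed accuracy is $\Theta(d/\log d)$. No commutativity, spectral gap or density is assumed. For the nuclear-norm discrepancy between two domains, the minimax absolute error from $n$ samples each is $(\beta+o(1))\sqrt{2d/(n\log d)}$ when $n\gg d/\log d$ and $\log n=d^{o(1)}$. Here $\beta=0.2801\ldots$ is Bernstein's constant. Rotation invariance alone gives no such saving: deciding whether four domains approximately agree on some half-dimensional subspace takes $\Theta(d)$ samples.

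## 1 Introduction

An open-set classifier must accept known classes under domain shift and reject everything else. AdaSpike (Anonymous, 2027) balances these goals by measuring how much the source domains disagree. It computes the largest nuclear-norm distance between their class-conditional second moments, and converts this number into a count of trusted directions. Its finite-sample radius has order $\sqrt{d/n}$, and its authors omit that radius in practice because it is loose.

The difficulty is real. A class often has fewer examples per domain than there are features. In that regime, two identical domains can have almost the largest possible empirical discrepancy. But choosing how much to trust requires only a few numbers, not the matrices themselves. *Which comparisons between source geometries can be made before the geometries can be learned?*

When all features are coordinate vectors, the moments are discrete distributions, and many comparisons need only $d/\log d$ samples (Valiant & Valiant, 2011a,b). Those methods count repeated symbols. General features never repeat, and their moments need not share an eigenbasis. Moreover, natural comparisons of three or more domains, such as the smallest trace of a matrix dominating all their moments, are optimization problems rather than spectral formulas.

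We make three contributions.

- **A classification of semidefinite criteria.** Every criterion in Definition 1 is either linear or has sample complexity $\Theta(d/\log d)$ at small fixed accuracy (Theorem 1).
- **The exact risk of the source discrepancy.** In the range stated above, we find the minimax error with its leading constant. Diagonal moments are asymptotically the hardest case (Theorem 2).
- **A limit on the saving.** The discrepancy on the best subspace of a given dimension is rotation invariant and Lipschitz, but can require $\Theta(d)$ samples (Theorem 3).

## 2 Theoretical Analysis

**Problem Setup.** Fix one class and $S\ge2$ domains. Domain $s$ has an arbitrary distribution $P_s$ on the unit ball of $\mathbb R^d$, with second moment $T_s=\mathbb E_{P_s}zz^\top$. Write $T=(T_1,\dots,T_S)$. We observe $n$ samples from each domain, all independent. AdaSpike's tangent displacements fit this model after division by $\pi$, provided the representation and prototype are fixed independently of these samples.

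For a functional $F$, let $n^\star(F,\varepsilon,d)$ be the least $n$ for which some estimator satisfies $\mathbb E|\widehat F-F(T)|\le\varepsilon$ for all $P_1,\dots,P_S$.

**Definition 1 (Semidefinite Criterion).** Fix real symmetric matrices $A_0,\dots,A_m$ of a common size and real numbers $c_{js}$, all independent of $d$. For symmetric $d\times d$ matrices $E_1,\dots,E_m$, set
$$\mathcal L(E)=A_0\otimes I+\sum_jA_j\otimes E_j,\qquad F(T)=\max_{\mathcal L(E)\succeq0}\ \sum_{j,s}c_{js}\operatorname{tr}(E_jT_s).$$
We call $F$ a *semidefinite criterion* if, for $d=1$, the feasible set is bounded and contains a point with $\mathcal L(E)\succ0$.

Semidefinite duality gives the following examples.

| Criterion | Value | Constraints |
|---|---|---|
| Discrepancy | $\lVert T_1-T_2\rVert_*$ | $-I\preceq E\preceq I$ |
| Spectral hinge | $\operatorname{tr}(\sum_sc_sT_s)_+$ | $0\preceq E\preceq I$ |
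| Common envelope | $\min\{\operatorname{tr}M:M\succeq T_s\ \forall s\}$ | $E_s\succeq0,\ \sum_sE_s\preceq I$ |
| Median, with weights $v_s>0$ | $\min_M\sum_sv_s\lVert M-T_s\rVert_*$ | $-v_sI\preceq E_s\preceq v_sI$, where $E_S:=-\sum_{s<S}E_s$ |

**Theorem 1 (Dichotomy for Semidefinite Criteria).** *Let $F$ be a semidefinite criterion. For every $\varepsilon>0$ there is $C(F,\varepsilon)$ such that*
$$n^\star(F,\varepsilon,d)\le C(F,\varepsilon)\,\frac d{\log d}\qquad\text{for all }d\ge2.$$
*Moreover, exactly one of the following holds.*

1. *There are constants $c_s$ with $F(T)=\sum_sc_s\operatorname{tr}T_s$ on all positive semidefinite tuples. Then $n^\star$ is bounded independently of $d$.*
2. *There are $c,\varepsilon_0>0$ such that $n^\star(F,\varepsilon,d)\ge c\,d/\log d$ for all $\varepsilon\le\varepsilon_0$ and all large $d$.*

For the discrepancy we can be exact. Let
$$\beta=\inf_G\ \sup_{x\in\mathbb R}\big||x|-G(x)\big|,$$
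where $G$ ranges over entire functions of exponential type at most $1$. This is Bernstein's constant $0.28016\ldots$ (Bernstein, 1938; Varga & Carpenter, 1985).

**Theorem 2 (Exact Risk of the Source Discrepancy).** *Suppose $d\to\infty$, $n\log d/d\to\infty$ and $\log n=d^{o(1)}$. Then*
$$\inf_{\widehat b}\ \sup_{P_1,P_2}\ \mathbb E\Big|\widehat b-\|T_1-T_2\|_*\Big|=(\beta+o(1))\sqrt{\frac{2d}{n\log d}}.$$
*The same formula holds when $P_1,P_2$ are restricted to coordinate vectors.*

One could instead measure trust by looking for a large subspace on which the domains agree. Define
$$b_k(T)=\min_{\Pi}\ \max_{s,s'}\|\Pi(T_s-T_{s'})\Pi\|_*,$$
where $\Pi$ ranges over orthogonal projections of rank $k$. Thus $b_d$ is AdaSpike's population discrepancy.

**Theorem 3 (Subspace Agreement Needs Linearly Many Samples).** *Let $q\ge2$ be a power of two and let $S=q+2$. Fix $\alpha\in(0,1/2]$ with*
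$$\theta:=\alpha^2-\alpha(1-\alpha)\frac{2\sqrt q}{q+1}>0.$$
*For every fixed $0<\varepsilon<\theta/2$, we have $n^\star(b_{\lfloor\alpha d\rfloor},\varepsilon,d)=\Theta(d)$. The lower bound already applies to distinguishing $b_{\lfloor d/2\rfloor}=0$ from $b_{\lfloor\alpha d\rfloor}\ge\theta-o(1)$.*

For example, the theorem applies with $S=4$, $\alpha=1/2$ and $\varepsilon=0.007$. With more domains, $\alpha$ can be arbitrarily small. All proofs are in Appendix A.

## 3 Method

We first express a criterion through traces of products of matrix functions. We then estimate each factor by a matrix with small bias. An individual factor may be very noisy, but the trace of a product of independent factors concentrates.

### 3.1 Reducing a Criterion to Traces

**Proposition 1 (Multiscale Trace Formula).** *Let $F$ be a semidefinite criterion and $\varepsilon>0$. There are real $g_0,g\in C_c^\infty(0,\infty)$ and a real noncommutative polynomial $p$ without constant term such that the following holds. For every $d$ and every positive semidefinite tuple $T$, with $\Sigma=\sum_sT_s$,*
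$$\Big|F(T)-\int_0^\infty\operatorname{tr}p(X(\lambda))\,d\lambda\Big|\le\varepsilon\operatorname{tr}\Sigma,\qquad X_s(\lambda)=g_0(\Sigma/\lambda)\,g(T_s/\lambda)\,g_0(\Sigma/\lambda).$$

### 3.2 Estimating Matrix Exponentials

Let $Q$ be a finite measure on pairs $(z,\sigma)$ with $\|z\|\le1$ and $\sigma=\pm1$. Put $T_\pm=\int_{\sigma=\pm1}zz^\top dQ$. A *Poisson sample of rate $n$* is a Poisson process of intensity $nQ$, listed in the order of independent uniform arrival times.

Fix a real, even Schwartz function $\kappa$ with $\int\kappa=1$ and Fourier support in $[-1,1]$. For $u>0$ and $\Omega\ge1$, define
$$\kappa_\Omega(\zeta)=\Omega\kappa(\Omega\zeta),\qquad w(\zeta)=(1-\zeta^2)^2\kappa_\Omega(\zeta),\qquad A(\zeta)=\frac{T_+}{1-\zeta}-\frac{T_-}{1+\zeta}+u\zeta I.$$
For $0<t\le\Omega/u$, set
$$\widehat U(t)=\int_{\mathbb R}w(\zeta)\,e^{itu\zeta}\prod_j\Big(I+\frac{it}n\,\frac{z_jz_j^\top}{\sigma_j-\zeta}\Big)\,dx,\qquad\zeta=x+\frac{it}{2n}.\tag{1}$$
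For $t>\Omega/u$, set $\widehat U(t)=0$. The line of integration is chosen to make every factor in the product a contraction.

**Proposition 2 (Unbiased Smoothed Exponential).** *Let $B=\exp(\Omega^2/(8un))$. There is $C=C(\kappa)$ such that, for all $t>0$,*
$$\mathbb E\widehat U(t)=\int_{\mathbb R}w(x)e^{itA(x)}dx,\qquad\|\widehat U(t)\|_{\rm op}\le CB.$$
*Inserting one point anywhere in the sample changes $\widehat U(t)$ by at most $CBt/n$ in nuclear norm.*

### 3.3 The Estimators

**General criteria.** Each monomial of $p(X(\lambda))$ is a product of at most $D=3\max(1,\deg p)$ factors $h(Y/\lambda)$, with $h\in\{g_0,g\}$ and $Y\in\{\Sigma,T_1,\dots,T_S\}$. Form $D$ independent Poisson batches, each of rate $n'=n/(2D)$ per domain.

For the $j$th factor use batch $j$. Take the points of domain $s$ if $Y=T_s$, and all points if $Y=\Sigma$. Give them positive signs, and apply (1) at rate $n'$ with
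$$u=\lambda,\qquad\Omega=\Omega_\lambda=\sqrt{\lambda n'\log d/D}.$$
Writing $\hat h(t)=\int h(x)e^{-itx}dx$, replace the factor by
$$\widehat H=\frac1{2\pi}\int_0^\infty\Big[\hat h(t)\widehat U(t/\lambda)+\big(\hat h(t)\widehat U(t/\lambda)\big)^*\Big]dt.\tag{2}$$
Finally, integrate the real part of the resulting trace over $\delta/d\le\lambda\le\lambda_1$. Here $\delta$ is a small constant and $\lambda_1=S/\min\operatorname{supp}g_0$.

**The discrepancy.** Give domain 1 the sign $+1$ and domain 2 the sign $-1$. For a small $\gamma>0$, take $u=2/d$ and $\Omega=2\sqrt{(1-\gamma)un\log d}$, and set
$$\widehat b=\frac2\pi\int_{n^{-1/2}}^\infty\frac{d\int w-\operatorname{Re}\operatorname{tr}\widehat U(t)}{t^2}\,dt.\tag{3}$$

## 4 Consequences for Spiked Supports

**The empirical discrepancy needs order $d$ samples.** Let two domains both be uniform on the coordinate vectors, so that their discrepancy is zero. Each observation from one domain is absent from the other sample with probability at least $1-n/d$. Hence the empirical discrepancy has expectation at least $2(1-n/d)$.

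**The population trust rule needs fewer.** Let $\bar T=\Sigma/S$. For $x>0$, let $\tau(x)$ solve $\operatorname{tr}(\tau I-\bar T)_+=x$, and let $k(x)$ count the eigenvalues of $\bar T$ above $\tau(x)$. Put $k(x)=d$ for $x\le0$. With unlimited data, AdaSpike's trusted dimension for this class is $k(b_d)$.

**Corollary 1 (Sublinear Trust Selection).** *Fix $S$ and $\alpha\in(0,1)$. From $C(S,\alpha)\,d/\log d$ samples per domain one can, with probability at least $1-\alpha$, produce $\widehat k$ with*
$$k(b_d+\alpha)-\alpha d\ \le\ \widehat k\ \le\ k(b_d-\alpha)+\alpha d,$$
*and estimate to within $\alpha$ the radius of the smallest nuclear-norm ball containing $T_1,\dots,T_S$.*

## 5 Related Work

**Discrete functionals.** Valiant & Valiant (2011a,b) established the $d/\log d$ threshold for entropy, support size and $\ell_1$ distance. Jiao et al. (2018) found the rate for $\ell_1$ distance up to constants when $n\gtrsim d/\log d$ and $\log n\lesssim\log d$. That is the diagonal case of Theorem 2. Pairing approximation with dual priors goes back to Lepski et al. (1999). Cai & Low (2011) obtained Bernstein's constant in a Gaussian sequence model. Smoothing an unstable unbiased estimator is the idea behind Orlitsky et al. (2016), and Polyanskiy & Wu (2019) use complex analysis for related minimax problems.

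**Matrix functionals.** Kong & Valiant (2017) estimate one covariance spectrum from sublinearly many samples, assuming bounded eigenvalues and linearly transformed independent coordinates. Our ordered products are generating functions for their increasing cycles. Recent work improves on tomography for quantum spectra (Pelecanos et al., 2026; Bakshi et al., 2026) and for quantum trace distance (Chen et al., 2026). The last of these also estimates traces of noncommuting polynomials. There the observations are quantum copies, and the cost is nearly quadratic in $d$. We know of no earlier sublinear result for general semidefinite criteria.

**Proof ideas.** The feasible sets in Definition 1 are free spectrahedra (Helton et al., 2013). Building trace-polynomial approximations by iteration appears in free probability (Jekel, 2020). Our decomposition across scales is in the spirit of IMS localization (Cycon et al., 1987). Theorem 3 combines Morgenstern's (1994) graphs, a matrix form of Hoffman's ratio bound, and the forest argument of Kapralov et al. (2015).

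## 6 Conclusion

For bounded features and a fixed number of domains, every semidefinite criterion can be estimated to fixed accuracy with fewer samples than the geometry requires. All nonlinear ones have the same threshold, $d/\log d$. The upper bound also covers an approximate form of AdaSpike's trust rule. In contrast, testing for a large subspace of agreement can cost as much as learning the geometry. Appendix B lists the limitations.

## A Proofs of the Theoretical Results

### A.1 Notation and Standard Tools

Constants $c,C$ may depend on objects already fixed, but never on $d$, $n$ or the distributions.

**Poisson variance inequality.** Let $Z$ be a square-integrable function of a Poisson process of total intensity $\Lambda$. If inserting one point changes $Z$ by at most $a$, then $\operatorname{Var}Z\le\Lambda a^2$ (Last & Penrose, 2017, Theorem 18.7).

**Fixed sample sizes.** We obtain Poisson samples from the $n$ available observations, and output zero if more are requested. Estimates are clipped to a bounded interval containing the range of the target. If the total rate per domain is at most $n-n^{2/3}$, this adds $O(e^{-cn^{1/3}})$ to the risk.

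**Basic properties of criteria.** Suppose the tuples $E^{(i)}$ are feasible and $\sum_iV_i^\top V_i=I$. Then
$$\mathcal L\Big(\sum_iV_i^\top E^{(i)}V_i\Big)=\sum_i(I\otimes V_i)^\top\mathcal L(E^{(i)})(I\otimes V_i)\succeq0.\tag{4}$$
The same holds for integrals. Taking a single unit vector $V$ shows that feasible matrices are bounded in operator norm, uniformly in $d$. So $F$ is sublinear on symmetric tuples, and
$$|F(T)-F(T')|\le C\sum_s\|T_s-T_s'\|_*.\tag{5}$$
By (4), feasibility is preserved by rotations, compressions and direct sums. Hence $F$ is rotation invariant and additive over direct sums, and deleting all off-diagonal entries does not increase it.

### A.2 Proof of Proposition 1

**Lemma 1 (Bounded Tuples).** For all $\varepsilon',K>0$ there is a polynomial $p$ without constant term such that $|F(X)-\operatorname{tr}p(X)|\le\varepsilon'd$ for every $d$ and all $d\times d$ tuples with $0\preceq X_s\preceq KI$.

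*Proof.* Shift $E$ by a strictly feasible scalar point and apply a congruence to $\mathcal L$. This makes $A_0=I$ and changes $F$ by a linear combination of traces. Put $Z_j=\sum_sc_{js}X_s$, and use the Frobenius inner product on tuples. For $0<\delta<1$, define
$$\Psi(E)=\langle Z,E\rangle-\frac\delta2\|E\|_F^2-\frac{\delta^{-7}}2\|\mathcal L(E)_-\|_F^2,$$
where $Y_-=(-Y)_+$. Evaluating at an optimizer of $F$ gives $\max\Psi\ge F(X)-C\delta d$.

Conversely, let $E$ maximize $\Psi$. Since $\Psi(E)\ge\Psi(0)=0$ and $\|Z\|_F^2\le Cd$,
$$\|E\|_F\le C\sqrt d/\delta,\qquad\|\mathcal L(E)_-\|_F^2\le C\delta^6d.$$
So at most $C\delta^4d$ eigenvalues of $\mathcal L(E)$ lie below $-\delta$. Each corresponding eigenvector consists of a fixed number of blocks in $\mathbb R^d$. Let $\Pi$ project onto the orthogonal complement of all these blocks. Its corank is at most $C\delta^4d$.

The compression of $\mathcal L(E)$ to the range of $I\otimes\Pi$ is at least $-\delta I$. Therefore $\Pi E\Pi/(1+\delta)$ is feasible. Each $Z_j$ has bounded operator norm, so $\|Z-\Pi Z\Pi\|_F\le C\delta^2\sqrt d$. It follows that
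$$\Psi(E)\le\langle Z,E\rangle\le(1+\delta)F(X)+C\delta d\le F(X)+C\delta d.$$

The function $\Psi$ is $\delta$-strongly concave. Its gradient is Lipschitz with a constant independent of $d$, because $Y\mapsto Y_-$ is nonexpansive in Frobenius norm. Gradient ascent from zero therefore comes within $\delta d$ of the maximum in a number of steps independent of $d$ and $X$.

Each step takes fixed linear combinations of $Z$, the current iterate, and the blocks of $\mathcal L(E)_-$. By induction the iterates are bounded in operator norm. Approximate $y\mapsto y_-$ by polynomials on a bounded interval. A second induction shows that each iterate, and each block of $\mathcal L(E)_-$, is an operator-norm limit of polynomials in $X$, uniformly in $d$ and $X$. Substituting the last iterate into $\Psi$ gives $p$ with $|F(X)-\operatorname{tr}p(X)|\le C\delta d$.

Taking $X=0$ shows that the constant term of $p$ is at most $C\delta$ in absolute value. Delete it and choose $\delta$ small. ∎

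*Proof of Proposition 1.* Restricting to the range of $\Sigma$ changes neither side, so assume $\Sigma\succ0$.

**(A) Separating scales.** Fix a smooth $\chi_1:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\int\chi_1^2=1$. For $J\ge1$, put
$$\chi(v)=J^{-1/2}\chi_1(v/J),\qquad g_0(x)=\chi(\log x),\qquad G_\lambda=g_0(\Sigma/\lambda).$$
Then $\int G_\lambda^2\,d\lambda/\lambda=I$. With $T^\circ=\int G_\lambda TG_\lambda\,d\lambda/\lambda$, we have
$$F(T^\circ)\le\int F(G_\lambda TG_\lambda)\frac{d\lambda}\lambda\le F(T).\tag{6}$$
The first inequality is sublinearity. For the second, take piecewise constant near-optimizers $E^\lambda$ and note that $\int G_\lambda E^\lambda G_\lambda\,d\lambda/\lambda$ is feasible by (4).

Work in an eigenbasis of $\Sigma$, with eigenvalues $x_i$, and put $v_{ij}=\log(x_i/x_j)$. Then
$$(T_s^\circ)_{ij}=\rho(v_{ij})(T_s)_{ij},\qquad\rho(v)=\int\chi(a)\chi(a+v)\,da.$$
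Here $\rho(0)=1$, $\rho'(0)=0$ and $|\rho''|\le CJ^{-2}$. Hence $\phi(v)=(1-\rho(v))/(2\cosh(v/2))$ satisfies
$$\|\hat\phi\|_1\le C(\|\phi\|_2+\|\phi'\|_2)\le CJ^{-2}.$$
Let $Y=\Sigma^{-1/2}T_s\Sigma^{-1/2}$, so that $0\preceq Y\preceq I$. The matrix
$$Y'=\frac1{2\pi}\int\hat\phi(t)\,\Sigma^{it}Y\Sigma^{-it}dt$$
has entries $\phi(v_{ij})Y_{ij}$ and operator norm at most $CJ^{-2}$. Since $x_i+x_j=2\sqrt{x_ix_j}\cosh(v_{ij}/2)$, we get $T_s-T_s^\circ=\Sigma Y'+Y'\Sigma$. By (5), the three terms of (6) differ by at most $CJ^{-2}\operatorname{tr}\Sigma$.

**(B) Truncating the individual moments.** Let $N_\lambda$ count the eigenvalues of $\Sigma$ in $[e^{-J}\lambda,e^J\lambda]$. Then
$$\operatorname{tr}G_\lambda^2\le N_\lambda,\qquad\int N_\lambda\,d\lambda\le e^J\operatorname{tr}\Sigma.$$
For $M>1$, choose $g\in C_c^\infty(0,\infty)$ with $0\le g(x)\le x$ and $g(x)=x$ on $[1/M,M]$. Let $(t_i,\varphi_i)$ be the eigenpairs of $T_s$. The matrix $G_\lambda T_sG_\lambda-\lambda X_s(\lambda)$ is positive semidefinite, with trace at most
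$$\frac{\lambda N_\lambda}M+\sum_{i:\,t_i>M\lambda}t_i\|G_\lambda\varphi_i\|^2.$$
Let $\Pi_i$ be the spectral projection of $\Sigma$ onto $[0,e^Jt_i/M]$. Since $t_i\varphi_i\varphi_i^\top\preceq\Sigma$,
$$t_i\int_0^{t_i/M}\|G_\lambda\varphi_i\|^2\frac{d\lambda}\lambda\le t_i\|\Pi_i\varphi_i\|^2\le\|\Pi_i\Sigma\Pi_i\|_{\rm op}\le\frac{e^Jt_i}M.$$
By (5) and homogeneity, the middle term of (6) is within $Ce^JM^{-1}\operatorname{tr}\Sigma$ of $\int F(X(\lambda))\,d\lambda$.

**(C) Approximating at each scale.** The tuple $X(\lambda)$ is supported on a subspace of dimension $N_\lambda$ and satisfies $0\preceq X_s(\lambda)\preceq e^JI$. Apply Lemma 1 on that subspace. The total error is at most
$$C\big(J^{-2}+e^J/M+e^J\varepsilon'\big)\operatorname{tr}\Sigma.$$
Choose $J$ first, and then $M$ and $\varepsilon'$. ∎

### A.3 Proof of Proposition 2

Write $\zeta=x+iy$ with $y\ge0$. Integration by parts in the Fourier representation of $\kappa$ gives $|\kappa(\zeta)|\le Ce^y(1+|\zeta|)^{-10}$. Since $\Omega\ge1$,
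$$\int(1+|\zeta|)^4|\kappa_\Omega(\zeta)|\,dx\le Ce^{\Omega y}.\tag{7}$$

**(A) Moving the contour.** For $y>0$, both $1/(1-\zeta)$ and $-1/(1+\zeta)$ have positive imaginary part. Thus $(A(\zeta)-A(\zeta)^*)/(2i)\succeq uyI$. Differentiating $\|e^{itA(\zeta)}v\|^2$ in $t$ gives
$$\|e^{itA(\zeta)}\|_{\rm op}\le e^{-tuy}.$$
By Cauchy's theorem, $\int w(\zeta)e^{itA(\zeta)}dx$ does not depend on $y>0$. By dominated convergence it equals the integral at $y=0$. Its norm is at most $Ce^{(\Omega-tu)y}$ for every $y$, so it vanishes when $t>\Omega/u$.

**(B) Expectation.** Given their number, the ordered sample points are independent and identically distributed. Summing the exponential series gives
$$\mathbb E\prod_j\Big(I+\frac{it}n\frac{z_jz_j^\top}{\sigma_j-\zeta}\Big)=\exp\Big(it\int\frac{zz^\top}{\sigma-\zeta}\,dQ\Big)=e^{-itu\zeta}e^{itA(\zeta)}.$$
Together with (A), this proves the expectation formula. The bounds below justify exchanging expectation and integration.

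**(C) Size and sensitivity.** At $y=t/(2n)$,
$$1+\frac{it}{n(\sigma-\zeta)}=\frac{\sigma-\bar\zeta}{\sigma-\zeta},$$
which has modulus one. Each factor in (1) is normal, and its eigenvalues are convex combinations of this number and $1$. So each factor is a contraction. By (7),
$$\|\widehat U(t)\|_{\rm op}\le Ce^{(\Omega-tu)t/(2n)}\le CB.$$
Inserting a point changes the product by a rank-one matrix of norm at most $t/(n|\sigma-\zeta|)$. Since $|w(\zeta)|/|\sigma-\zeta|\le(1+|\zeta|)^3|\kappa_\Omega(\zeta)|$, the sensitivity bound also follows from (7). ∎

### A.4 Indistinguishable Priors

Let $\mathcal M$ be the space of real Schwartz functions whose Fourier transforms are compactly supported in $\{|t|>1\}$. All polynomial moments of these functions vanish. Fix an even $\mu\in\mathcal M$ with $\|\mu\|_1=1$, and fix $\gamma\in(0,1]$. For large $d$, put
$$\omega=2\sqrt{(1+\gamma)\log d},\qquad\eta=(\log d)^{-3},\qquad\mu_\omega(x)=\omega\mu(\omega x).$$
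Let $\pi_0$ be the law of $x+i\omega/4$, where $x$ has density proportional to $(1+\omega|x|)^{-10}$. Define probability measures on $\mathbb C$ by
$$\pi_\pm=(1-\eta)(|\mu_\omega|\pm\mu_\omega)\,dx+\eta\pi_0,$$
where the first part is supported on the real axis. For $r\ge0$, set
$$a(\zeta)=|r+\zeta/\sqrt2|^2,\qquad a'(\zeta)=|r-\zeta/\sqrt2|^2,\qquad Q_\zeta=\operatorname{Poi}(a(\zeta))\otimes\operatorname{Poi}(a'(\zeta)).$$

**Lemma 2 (Indistinguishable Counts).** The mixtures $M_\pm=\int Q_\zeta\,d\pi_\pm$ satisfy $\operatorname{TV}(M_+^{\otimes d},M_-^{\otimes d})\to0$, uniformly in $r$.

*Proof.* For real $x$, the probability $Q_x(j,l)$ equals the entire function
$$f_{jl}(x)=e^{-2r^2-x^2}\,\frac{(r+x/\sqrt2)^{2j}(r-x/\sqrt2)^{2l}}{j!\,l!}.$$
It satisfies $|f_{jl}(x+iy)|=e^{2y^2}Q_{x+iy}(j,l)$.

Write $\mu=2\operatorname{Re}\mu^+$ on $\mathbb R$, where $\mu^+$ is the positive-frequency part. Integration by parts gives $|\mu^+(x+iy)|\le Ce^{-y}(1+|x|)^{-10}$ for $y\ge0$. Shift the integral $\int f_{jl}(x)\,\omega\mu^+(\omega x)\,dx$ to height $y=\omega/4$. With $M_0=\int Q_\zeta\,d\pi_0$, this gives the pointwise bound
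$$|M_+-M_-|\le Ce^{2y^2-\omega y}M_0=Ce^{-\omega^2/8}M_0.$$
Since $M_-\ge\eta M_0$,
$$\chi^2(M_+\|M_-)\le C\eta^{-1}d^{-1-\gamma}=o(1/d).$$
Tensorization finishes the proof. ∎

We use the lemma as follows. Independent Poisson counts with means $a_1,\dots,a_d$, listed in random order, give independent draws from the distribution $(a_i/\sum_ja_j)_i$. If the counts supply enough draws with probability $1-o(1)$, the corresponding fixed-size experiments also have total variation $o(1)$. If the target concentrates at two values a distance $\Delta$ apart, up to $o_P(\Delta)$, every estimator then has worst-case absolute risk at least $(1-o(1))\Delta/2$.

### A.5 Proof of Theorem 1

**(A) Bias.** Apply Proposition 1 with accuracy $\varepsilon/(3S)$. The integrand vanishes for $\lambda>\lambda_1$ and is always $O(d)$. Choose $\delta$ so that omitting $\lambda<\delta/d$ costs at most $\varepsilon/3$. Suppose $n\ge Kd/\log d$ with $K$ large. Then $\Omega_\lambda^2\ge\max(1,\lambda d)$ on the remaining range.

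By Proposition 2 and Fourier inversion, the factor (2) has mean $\tilde h(Y/\lambda)$, where
$$\tilde h(a)=\int w(x)\,h\Big(\frac a{1-x}+x\Big)dx.$$
Choose a compact interval $\mathcal I\subset(0,\infty)$ containing $\operatorname{supp}h$ in its interior.

- For $a\in\mathcal I$, we have $|h(a/(1-x)+x)-h(a)|\le C|x|$. Also $\int w=1+O(\Omega_\lambda^{-2})$. So $|\tilde h(a)-h(a)|\le C/\Omega_\lambda$.
- For $a\ge0$ outside $\mathcal I$, we have $h(a)=0$, and the integrand vanishes on a fixed neighborhood of $x=0$. So $|\tilde h(a)|\le C\Omega_\lambda^{-3}$.

Since $\operatorname{tr}Y\le S$, at most $C/\lambda$ eigenvalues of $Y/\lambda$ lie in $\mathcal I$. Therefore
$$\|\tilde h(Y/\lambda)-h(Y/\lambda)\|_*\le\frac C{\lambda\Omega_\lambda}+\frac{Cd}{\Omega_\lambda^3}\le\frac C{\lambda\Omega_\lambda}.$$
Both matrices have bounded operator norm, and the factors of a monomial are independent. Telescoping bounds the bias of its trace by $C/(\lambda\Omega_\lambda)$. Integrating over $\lambda\ge\delta/d$ gives $C\sqrt{d/(\delta n\log d)}$.

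**(B) Fluctuation.** Here $B=d^{1/(8D)}$. By Proposition 2, each factor (2) has operator norm at most $CB$ and nuclear-norm sensitivity at most $CB/(\lambda n)$. An inserted point affects at most one factor of each monomial. It therefore changes the trace by at most $Cd^{1/8}/(\lambda n)$.

The Poisson variance inequality bounds the standard deviation of the trace by $Cd^{1/8}/(\lambda\sqrt n)$. By Minkowski's inequality, the total risk is at most
$$\frac{2\varepsilon}3+C\sqrt{\frac d{\delta n\log d}}+\frac{Cd^{1/8}\log(\lambda_1d/\delta)}{\sqrt n}+Ce^{-cn^{1/3}}.$$
For $K$ large, this is at most $\varepsilon$ for every $d\ge2$.

**(C) The linear case.** Let $f$ be the restriction of $F$ to scalar tuples. Suppose $t\mapsto f(v'+tv)$ is affine on $[0,\infty)$ for all $v,v'\in\mathbb R_+^S$. Dividing by $t$ and letting $t\to\infty$ shows that its slope is $f(v)$. So $f$ is additive on $\mathbb R_+^S$, and $f(v)=\sum_sc_sv_s$ there.

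Subadditivity, with each $T_s$ diagonalized separately, gives $F(T)\le\sum_sc_s\operatorname{tr}T_s$. Deleting off-diagonal entries gives the reverse inequality. Sample means of $\|z\|^2$ then estimate $F$ with error $O(n^{-1/2})$.

**(D) The nonlinear case.** Otherwise choose $v,v'$ for which the function is not affine, and put $\psi(x)=f(v'+x^2v)$. This function is even, grows at most quadratically, and is not a polynomial. Its Fourier support therefore contains a nonzero point. After multiplying $v$ by a large constant, that support meets $\{|t|>1\}$. Hence some even $\mu\in\mathcal M$ with $\|\mu\|_1=1$ has $\int\psi\mu\ne0$.

Use Section A.4 with this $\mu$, $r=0$ and $\gamma=1$. Draw $\zeta_1,\dots,\zeta_d$ independently from $\pi_\pm$, and put
$$y_i=\omega^2|\zeta_i|^2,\qquad p_i=\frac{y_i}{\sum_jy_j},\qquad m_2=\int x^2|\mu|.$$
The component $\eta\pi_0$ contributes $o(1)$ to $\mathbb Ey_i$, and $\mathbb Ey_i^2=O(\log d)$. By Chebyshev's inequality, in probability,
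$$\frac1d\sum_iy_i\to m_2,\qquad\frac1d\sum_if(v'+y_iv)\to\int\psi\,(|\mu|\pm\mu).$$

Choose $c_0>0$ with $c_0(v_s'+m_2v_s)\le1$ for all $s$. Let $P_s$ draw a uniform coordinate vector with probability $c_0v_s'$, a coordinate vector from $p$ with probability $c_0m_2v_s$, and zero otherwise. By additivity and (5),
$$F(T)=\frac{c_0}d\sum_if(v'+m_2dp_iv)\ \to\ c_0\int\psi\,(|\mu|\pm\mu).$$
The two limits differ. The Poisson counts supply $(1+o_P(1))m_2d/(2\omega^2)$ draws from $p$. These suffice to simulate all domains when $n\le cd/\log d$. Lemma 2 now bounds the risk below by a positive constant. ∎

### A.6 Proof of Theorem 2

**Lemma 3 (Two Forms of Bernstein's Constant).** For every $\gamma\in(0,\beta)$:

1. the kernel $\kappa$ of Section 3.2 can be chosen with $\sup_y\big|\int\kappa(x)|y-x|\,dx-|y|\big|\le\beta+\gamma$;
2. some even $\mu\in\mathcal M$ has $\|\mu\|_1=1$ and $\int|x|\mu\ge\beta-\gamma$.

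*Proof.* For part 1, take a real even $G$ of type at most $1$ with error at most $\beta+\gamma/2$. Take any admissible kernel $\kappa_0$ and let $G_0=\kappa_0*|\cdot|$. Then $|x|-G_0(x)\to0$ at infinity. The function $G-G_0$ is bounded and of type at most $1$. So it has bounded derivatives and Fourier support in $[-1,1]$.

Let $v$ be an even Schwartz function with $0\le v\le1=v(0)$ and Fourier support in $[-1,1]$. Then $H(x)=v(\delta x)(G-G_0)(x)$ is Schwartz, with Fourier support in $[-1-\delta,1+\delta]$. The kernel $\kappa_1=\kappa_0+H''/2$ has integral one and satisfies
$$|x|-(\kappa_1*|\cdot|)(x)=v(\delta x)(|x|-G(x))+(1-v(\delta x))(|x|-G_0(x)).$$
The last term tends to zero uniformly as $\delta\to0$. Take $\delta$ small and dilate $\kappa_1$ by $1+\delta$.

For part 2, let $\beta'$ be the norm of $\mu\mapsto\int|x|\mu$ on $\mathcal M\subset L^1$. It is finite because $G_0$ annihilates $\mathcal M$. By Hahn–Banach, some $e$ with $\|e\|_\infty=\beta'$ represents this functional. Then $|x|-e$ has Fourier support in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, it agrees almost everywhere with an entire function of type at most $1$. Hence $\beta\le\beta'$. Symmetrize and normalize a near-maximizer. ∎

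**(A) Upper bound.** We analyze (3) at Poisson rate $n$, with $\kappa$ from Lemma 3. Replacing the rate by $n-n^{2/3}$ does not affect the asymptotics.

Put $\Delta=T_1-T_2$ and $R=T_1+T_2+uI$. Then $\|R\|_*\le4$ and
$$(1-x^2)A(x)=\Delta+xR-x^3uI.\tag{8}$$
In particular, $\int|w(x)|\,\|A(x)\|_F^2\,dx\le C$. Use
$$|a|=\frac2\pi\int_0^\infty\frac{1-\cos ta}{t^2}\,dt,$$
and bound the omitted range $t<n^{-1/2}$ by $1-\cos ta\le t^2a^2/2$. Proposition 2 and (8) give
$$\mathbb E\widehat b=\int w(x)\|A(x)\|_*\,dx+O(n^{-1/2})=\int\kappa_\Omega(x)\|\Delta+xR\|_*\,dx+O(\Omega^{-2}+n^{-1/2}).$$

The function $x\mapsto\|\Delta+xR\|_*$ is convex and $4$-Lipschitz. It can therefore be written as
$$\|\Delta\|_*+ax+\int(|x-y|-|y|)\,d\nu(y)$$
for a positive measure $\nu$ of mass at most $4$. Since $\kappa$ is even, Lemma 3 bounds the bias by
$$\frac{4(\beta+\gamma)}\Omega+O(\Omega^{-2}+n^{-1/2})=\Big(\frac{\beta+\gamma}{\sqrt{1-\gamma}}+o(1)\Big)\sqrt{\frac{2d}{n\log d}}.$$

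Here $B=d^{(1-\gamma)/2}$. The standard deviation of $\operatorname{Re}\operatorname{tr}\widehat U(t)$ is at most $CBt/\sqrt n$, and is zero for $t>\Omega/u$. So the standard deviation of $\widehat b$ is at most
$$\frac{Cd^{(1-\gamma)/2}\log(nd)}{\sqrt n}=o\Big(\sqrt{\frac d{n\log d}}\Big).$$

**(B) Lower bound.** Use Section A.4 with $\mu$ from Lemma 3 and $r^2=(1+\gamma)n/d$. Draw $\zeta_i$ independently from $\pi_\pm$. Let $P_1$ and $P_2$ give the $i$th coordinate vector probabilities proportional to $a_i=a(\zeta_i)$ and $a_i'=a'(\zeta_i)$.

Both priors are symmetric in $\operatorname{Re}\zeta$ and have the same $\mathbb E|\zeta|^2$. Moreover $\mathbb E|\zeta|^2$ and $\mathbb E|\zeta|^4$ are $O(1/\log d)=o(r^2)$. Thus $a_i$ and $a_i'$ have a common mean $\bar a=(1+o(1))r^2$, the same under both priors, and variances $O(r^2)$. Also
$$|a_i-a_i'|=2\sqrt2\,r\,|\operatorname{Re}\zeta_i|.$$
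Apply Chebyshev's inequality to the sum of these terms and to the two normalizing sums. This gives
$$\|T_1-T_2\|_*=\frac{2\sqrt2\,r}{\bar a}\,\mathbb E_\pm|\operatorname{Re}\zeta|+O_P\Big(\frac1{r\sqrt d}\Big).$$
The two centers differ by at least $(1-o(1))\,4\sqrt2(\beta-\gamma)/(r\omega)$, which dominates the fluctuation. Each Poisson total is $(1+\gamma+o_P(1))n$. By Lemma 2, the minimax risk is at least
$$(1-o(1))\frac{2\sqrt2(\beta-\gamma)}{r\omega}=(1-o(1))\,\frac{\beta-\gamma}{1+\gamma}\sqrt{\frac{2d}{n\log d}}.$$
Let $\gamma\to0$ in both bounds. ∎

### A.7 Proof of Theorem 3

The empirical moments satisfy $\mathbb E\|\widehat T_s-T_s\|_*\le\sqrt d\,\mathbb E\|\widehat T_s-T_s\|_F\le\sqrt{d/n}$. So the plug-in estimator of $b_k$ has error at most $S\sqrt{d/n}$, which gives the upper bound.

For the lower bound we use Morgenstern (1994, Theorem 5.13). For $q$ a power of two and every large even $e$, the group $G=\mathrm{PSL}_2(q^e)$ has generating involutions $g_1,\dots,g_{q+1}$ whose Cayley graph is Ramanujan, is not bipartite, and has girth at least $c_q\log|G|$. In particular, all its adjacency eigenvalues are at least $-2\sqrt q$.

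**(A) Construction.** Choose $e$ with $c\sqrt d\le|G|\le\sqrt d$. The *base graph* consists of $\lfloor d/(2|G|)\rfloor$ disjoint copies of the Cayley graph. Index $d'=d-O(\sqrt d)$ coordinates by pairs $(x,a)$, where $x$ is a base vertex and $a\in\mathbb Z_2$. The remaining coordinates are always zero.

Draw independent uniform bits $\phi(x)$. Under hypothesis $h\in\{0,1\}$, let $W_s$ be the permutation matrix of the fixed-point-free involution
$$(x,a)\mapsto\big(g_sx,\ a+\phi(x)+\phi(g_sx)+h\big).$$
Let $z_0$ be a uniform coordinate vector of $\mathbb R^{d'}$. Domain $S$ draws $z_0$, and domain $s\le q+1$ draws $(z_0+W_sz_0)/\sqrt2$. Then $T_s-T_S=W_s/d'$.

**(B) Separation.** Suppose $h=1$. Every $W_s$ compresses to zero on the span of the coordinates $(x,\phi(x))$. Adding the unused coordinates shows that $b_{\lfloor d/2\rfloor}=0$.

Suppose $h=0$. Relabeling $a$ as $a+\phi(x)$ shows that $g_s\mapsto W_s$ defines an orthogonal representation of $G$. So does its action on matrices by conjugation. Every irreducible representation occurs in the regular one. Hence the self-adjoint map
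$$X\mapsto\frac1{q+1}\sum_sW_sXW_s$$
has spectrum bounded below by $-2\sqrt q/(q+1)$. It also fixes $I$.

Let $\Pi$ be a projection of rank $\alpha'd'$ in $\mathbb R^{d'}$, and split it into $\alpha'I$ and a traceless part. Since $\|\Pi W_s\Pi\|_{\rm op}\le1$,
$$\max_s\frac{\|\Pi W_s\Pi\|_*}{d'}\ge\frac1{(q+1)d'}\sum_s\operatorname{tr}(\Pi W_s\Pi W_s)\ge\alpha'^2-\frac{2\sqrt q}{q+1}\,\alpha'(1-\alpha').$$
Every subspace of $\mathbb R^d$ of dimension $\lfloor\alpha d\rfloor$ contains a subspace of $\mathbb R^{d'}$ of dimension $(\alpha-o(1))d'$. Compression does not increase the nuclear norm, so $b_{\lfloor\alpha d\rfloor}\ge\theta-o(1)$.

**(C) Indistinguishability.** Domain $S$ carries no information. An observation from domain $s\le q+1$ is determined by three things: a uniform base edge $\{x,g_sx\}$, the bit $\phi(x)+\phi(g_sx)+h$, and an independent fair bit. If the distinct observed edges form a forest, their bits are independent and uniform under either hypothesis.

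Each generator contributes $d'/4$ base edges. So any $\ell$ specified edges are all observed with probability at most $(4n/d')^\ell$. There are at most $d(q+1)^\ell$ cycles of length $\ell$, and none shorter than $c\log d$. The total variation between the two hypotheses is therefore at most
$$d\sum_{\ell\ge c\log d}\Big(\frac{4(q+1)n}{d'}\Big)^\ell.$$
This is $o(1)$ if $n\le c'd$ for a small enough $c'$. Every estimator then has worst-case risk at least $\theta/2-o(1)$. ∎

### A.8 Proof of Corollary 1

Add a simulated domain that is uniform on the coordinate vectors, with moment $I/d$. For each fixed $y\ge0$, the quantity $H(y)=\operatorname{tr}(yI/d-\bar T)_+$ is then a semidefinite criterion. The function $H$ is convex, nondecreasing and $1$-Lipschitz, with $H(0)=0$ and $H(y)\ge y-1$. Its right derivative satisfies
$$k(x)=d\big(1-H'(d\,\tau(x))\big).$$

Put $\eta=\alpha/8$. Apply Theorem 1, Markov's inequality and a union bound to the pairwise discrepancies and to the values $H(j\eta)$ with $j\eta\le5$. With probability at least $1-\alpha/2$, we obtain estimates $\widehat b$ of $b_d$ and $\widehat H_j$ of $H(j\eta)$, all with error at most $\alpha\eta/2$.

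Let $j$ be the first index with $\widehat H_j\ge\widehat b$. Since $b_d\le2$, it exists and has $j\eta\le4$. Its minimality and the Lipschitz bound give
$$b_d-\alpha<H(j\eta)\le H((j+1)\eta)<b_d+\alpha.$$
By convexity, the slope of $H$ on this grid interval lies between $1-k(b_d-\alpha)/d$ and $1-k(b_d+\alpha)/d$. The estimated slope has error at most $\alpha$. So $\widehat k=d\big(1-(\widehat H_{j+1}-\widehat H_j)/\eta\big)$ satisfies the claim.

By the minimax theorem, the enclosing radius equals
$$\max_v\ \min_M\ \sum_sv_s\|M-T_s\|_*,$$
with $v$ in the probability simplex. Comparing with $M=0$ shows that an inner minimizer has $\|M\|_*\le2$. The inner value is therefore $3$-Lipschitz in $v$ for the $\ell_1$ norm. Apply Theorem 1 on a finite net of strictly positive weights, with total failure probability $\alpha/2$. ∎

## B Limitations

Theorem 1 fixes the criterion, the number of domains and the accuracy. Its constant can be very large, and we determine the dependence on accuracy only for the two-domain discrepancy. The results concern sample complexity, and we make no claim about running time or performance at benchmark dimensions. Features must be bounded, and any learned representation must be fixed independently of the samples. Finally, we estimate properties of the source populations. Transferring them to an unseen domain still requires an assumption linking that domain to the sources.
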